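\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Do}{\mathit{do}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\hist}{hist}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}
\newtheorem{run}{Example}
\renewcommand{\therun}{R\arabic{run}}

\title{Limits to the Robustness of Likelihoods for Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

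\begin{document}
\maketitle

\begin{abstract}
The frugal parameterization of Evans and Didelez gives a marginal structural model a full likelihood, at the cost of modelling the covariates and their association with the outcome. We determine how far the resulting bias can be reduced by choosing these nuisance models well. We consider smooth, regular, finite-dimensional models with compactly supported covariates, binary treatments and a binary outcome. The target is a linear contrast of interventional risks. The treatment model is correct, and the rest of the distribution is misspecified by an amount $\delta$.

If the last treatment depends on a continuous confounder, then in every frugal model the maximum likelihood estimator has worst-case asymptotic bias of order $\delta$, even with known treatment probabilities. If frugality is abandoned, one extra parameter locally reduces this to $\delta^2$. If the model for the last treatment also has a free intercept, then no likelihood improves on $\delta^2$, however many parameters it has. In contrast, when the covariate model is correct every power of $\delta$ is locally attainable, and we find the number of parameters required, up to the dimension of the covariate and treatment models. All the lower bounds hold on open dense sets of parameter values.
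\end{abstract}

\section{Introduction}

A causal effect can be estimated by inverse probability weighting using only a model for the treatment. A likelihood needs much more, since it must also describe the covariates and their relationship with the outcome. These additional pieces are rarely of scientific interest, and the analyst has great freedom in choosing them. It is natural to try to use that freedom to protect the estimate of the causal effect.

\begin{run}\label{run:one}
Consider the two-stage study of \citet{havercroft}, with a first treatment $A$, a covariate $L$, a second treatment $B$ and an outcome $Y$. Take $L\in[0,1]$ and the other variables binary, and suppose that
\[
\logit P(B=1\mid a,\ell)=\gamma_0+\gamma_a a+\gamma_\ell \ell .
\]
The \emph{frugal parameterization} of \citet{ed} describes the joint distribution by three separate models. The first is for `the past' $(A,L,B)$. The second is for the four risks $P(Y=1\mid\Do(a,b))$. The third is for an association between $L$ and $Y$, such as a log odds ratio that is linear in $\ell$.

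Suppose that the treatment model is right and the four risks are unrestricted, but the density of $L$ and the association are both slightly wrong. Weighting is still consistent. Could we have chosen the two faulty models so that maximum likelihood is also consistent, or at least has a bias much smaller than the error in the models?
\end{run}

\citet[Theorem 5.1]{ed} establish consistency of the maximum likelihood estimator (MLE) under correct specification. They caution that misspecification removes this guarantee, and suggest a comparison with a doubly robust estimator. We show how much of a guarantee it is possible to recover.

\subsection{Contribution of this Paper}

Suppose that the treatment model is correct, and that the true distribution is within $\delta$ of a member $p_\beta$ of the fitted family. We study the worst-case asymptotic bias of the MLE as $\delta\to0$. Our models are smooth, regular and finite-dimensional, with compactly supported covariates, binary treatments and a binary outcome. Table \ref{tab} gives the best order of bias that can hold throughout an open set of values of $\beta$.

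\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Covariate model & Likelihoods allowed & Best order & Result\\
\midrule
may be wrong & frugal & $\delta$ & Theorem \ref{thm:frugal}\\
may be wrong & all & $\delta^2$ & Proposition \ref{prop:two}, Theorem \ref{thm:all}\\
correct & about $N_m$ parameters & $\delta^{m+2}$ & Theorem \ref{thm:jets}\\
\bottomrule
\end{tabular}
\caption{The first two rows assume that the last treatment depends on a continuous confounder (A3 below). The second also assumes that its probabilities are estimated (A4). In the third, $N_m$ is the dimension spanned by the weights and their derivatives up to order $m$, and it gives the number of parameters needed for this order, up to those of the past.}
\label{tab}
\end{table}

The first row is a price of frugality itself. It applies to every association parameter that meets our smoothness conditions, including ones that involve the propensity score. The only feature of frugality it uses is that the causal effect can vary while the past is held fixed.

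The second row applies to every parametric likelihood in our setting, even if the outcome and covariate models share parameters with the treatment model. Order $\delta^2$ costs one additional parameter, and no finite number of parameters gives more. With $T$ binary time-varying confounders in place of a continuous one, and a separate logistic treatment model at each time, an improvement requires at least $2^{T-1}-4T$ parameters (Example \ref{exm:binary}).

The third row shows that both barriers come from having to model the covariates.

The two barriers have a common proof. A model with no first-order bias must contain the curves that follow the efficient influence function. We find a quantity that is conserved along these curves, and this confines certain derivatives to a fixed finite-dimensional space. A transcendence argument then shows that they cannot stay there.

\subsection{Existing Work}

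\citet{seaman} and \citet{lin} develop the frugal parameterization for simulating longitudinal data. Its behaviour under misspecification is discussed by \citet{battey}, who give general conditions for an MLE to be consistent when a nuisance model is wrong. These build on the orthogonal parameters of \citet{coxreid}. For ordinary marginal regression with binary responses, \citet{fitz} obtain such consistency by using conditional odds ratios as the association parameters. This suggests looking for an analogue for causal margins.

\citet{ritov} show that, with continuous covariates and an unrestricted outcome regression, methods that ignore the propensity score cannot be uniformly consistent. One response is to put the propensity score into the outcome model. \citet{zigler} show that joint fitting then lets the outcome distort the propensity score, and \citet{saarela} argue, with supporting simulations, that it forfeits double robustness. To our knowledge, earlier work gives no lower bound on the order of the bias that holds for all parametric likelihoods, or for all frugal ones. \citet{mackey} obtain a different barrier to higher-order robustness, for moment equations in partially linear regression with Gaussian treatment noise. In our setting, estimating equations have no asymptotic bias at all.

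Our constructions use known ideas. The influence function, its double robustness and the use of the weight as a regressor come from \citet{scharfstein} and \citet{bang}. The curves mentioned above are the universal least favourable submodels of \citet{vdl}, and Proposition \ref{prop:two} is a direct application of their construction. First derivatives of the weights appear in the bias-reduced estimators of \citet{vermeulen}.

\subsection{Causal Models}

We observe $(L_1,A_1,\ldots,L_T,A_T,Y)$, where $T\ge1$ and the treatments $A_t$ and outcome $Y$ are binary. Each $L_t$ takes values in a compact metric space, equipped with a finite measure of full support. Write $X=(A_1,\ldots,A_T)$, $Z=(L_1,\ldots,L_T)$ and $L_{T+1}=Y$, and let $H_t$ be the history preceding $L_t$. All conditional densities are assumed positive and continuous. A joint density factorizes as $p=g\cdot r$, where
\[
g=\prod_{t=1}^T g_t(a_t\mid h_t,\ell_t),\qquad
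r=w\cdot q(y\mid z,x),\qquad
w=\prod_{t=1}^T w_t(\ell_t\mid h_t).
\]
The past has density $g\cdot w$. We assume that causal effects are identified by the g-formula \citep{robins86}. For a fixed function $c$, not identically zero, our target is
\[
\tau(r)=\sum_x c(x)\,P(Y=1\mid \Do(x))=\sum_x c(x)\int w\cdot q(1\mid z,x)\,dz .
\]
This covers any single risk and any risk difference. Example \ref{run:one} has $T=2$ and $L_1$ constant.

Section \ref{sec:bias} defines the bias and relates it to the scores of a model. Section \ref{sec:main} treats frugal models, Section \ref{sec:all} general ones, and Section \ref{sec:past} a correctly specified past. Section \ref{sec:disc} contains a discussion, and Appendix \ref{app} proves an algebraic lemma.

\section{Misspecified Likelihoods}\label{sec:bias}

A \emph{model} is a family $p_\beta=g_\gamma r_\beta$, where $\beta$ ranges over an open subset of $\R^k$ and $\gamma$ consists of the first $d$ coordinates of $\beta$. The factor $r_\beta$ may depend on all of $\beta$, including $\gamma$. The case $d=0$ corresponds to known treatment probabilities. Let $S=\nabla_\gamma\log g_\gamma$ be the treatment score. Unless stated otherwise, expectations and orthogonality refer to $p_\beta$.

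\begin{enumerate}[{A}1.]
\item The logarithms of $g_t$, $w_t$ and $q$ are infinitely differentiable in $\beta$, as maps into the continuous functions with the supremum norm. The Fisher information $I(\beta)$ and the matrix $\Sigma=\E SS^\top$ are non-singular.
\end{enumerate}

\subsection{Asymptotic Bias}

Fix $\beta$. Let $\mathcal P_\beta(\delta)$ be the set of densities $P=g_{\gamma'}r'$ such that
\[
\|\gamma'-\gamma\|\le\delta\qquad\text{and}\qquad \sup|\log(r'/r_\beta)|\le\delta .
\]
By A1 there is a closed ball about $\beta$ on which $\beta'\mapsto\E_P\log p_{\beta'}$ is strongly concave, uniformly over $P\in\mathcal P_\beta(\delta)$ for small $\delta$. Its gradient at $\beta$ is $O(\delta)$. Hence it has a unique stationary point $\beta(P)$ in the ball, this point is the maximizer, and $\beta(P)=\beta+O(\delta)$.

The MLE over the ball converges to $\beta(P)$. For small $\delta$, so does the MLE over any larger compact set on which the model is identifiable \citep{white}. Posterior distributions concentrate at the same point \citep{berk}.

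\begin{dfn}
The \emph{worst-case bias} at $\beta$ is
\[
b_\beta(\delta)=\sup\big\{|\tau(r_{\beta(P)})-\tau(r')| \;:\; P=g_{\gamma'}r'\in\mathcal P_\beta(\delta)\big\}.
\]
We write $b_\beta(\delta)\gtrsim\delta^j$ if $\liminf_{\delta\to0}b_\beta(\delta)/\delta^j>0$.
\end{dfn}

Clearly $b_\beta(\delta)=O(\delta)$ for every model. If the marginal structural model is saturated, as in Example \ref{run:one}, then every member of $\mathcal P_\beta(\delta)$ satisfies it. In that case the bias is entirely due to the nuisance models.

\subsection{Scores and the Influence Function}

Let $W_t=1/(g_1\cdots g_t)$, with $W_0=1$. Starting from $Q_{T+1}=c(X)Y$, define
\[
\bar Q_t(h_t)=\E[Q_t\mid H_t=h_t],\qquad
Q_t(h_t,\ell_t)=\sum_{a_t}\bar Q_{t+1}(h_t,\ell_t,a_t).
\]
These functions depend only on $r$, and $\bar Q_1=\tau(r)$. The efficient influence function is
\begin{equation}\label{eq:D}
D(\gamma,r)=\sum_{t=1}^{T+1}W_{t-1}\,(Q_t-\bar Q_t).
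\end{equation}
We write $D_\beta=D(\gamma,r_\beta)$, and $\dot D_\beta$ for its gradient in $\gamma$ with $r$ held fixed.

We need the usual double robustness identity: for $P=g_{\gamma'}r'$,
\begin{equation}\label{eq:dr}
\tau(r')-\tau(r)=\E_P D(\gamma,r)+\int g_{\gamma'}\,(r'-r)\,\{D(\gamma',r)-D(\gamma,r)\}.
\end{equation}
To verify it, note that weights computed from $\gamma'$ satisfy $\E_P[W_t\bar Q_{t+1}]=\E_P[W_{t-1}Q_t]$. Thus $\E_PD(\gamma',r)$ telescopes to $\tau(r')-\tau(r)$. Both $D(\gamma',r)$ and $D(\gamma,r)$ have mean zero under $g_{\gamma'}r$, and \eqref{eq:dr} follows.

Let $\F$ be the space of sums $f=\sum_{t=1}^{T+1}f_t(H_t,L_t)$ with $f_t$ continuous and $\E[f_t\mid H_t]=0$. It contains $D_\beta$ and the entries of $\dot D_\beta$. Let $\T_\beta$ be the span of the $k$ scores of the model, and $\Pi_\beta$ the orthogonal projection onto it. Every element of $\T_\beta$ has the form
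\begin{equation}\label{eq:score}
v^\top S+f,\qquad v\in\R^d,\quad f\in\F.
\end{equation}
The functions $f_t$ and $v^\top\nabla_\gamma\log g_t$ are martingale differences. They are therefore mutually orthogonal and are determined by their sum; by continuity this is true at every point. Consequently, if a direction in the parameter space has score \eqref{eq:score}, then in that direction $\gamma$ has derivative $v$, $\log w_t$ has derivative $f_t$, and $\log q$ has derivative $f_{T+1}$.

Finally, for a continuous function $\psi$ define the quadratic form
\[
R_\beta(\psi)=\E[\psi S]^\top\,\Sigma^{-1}\,\E[\psi\dot D_\beta].
\]

\begin{lem}\label{lem:bias}
Assume A1.
\begin{enumerate}[(i)]
\item If $D_\beta\notin\T_\beta$, then $b_\beta(\delta)\gtrsim\delta$.
\item If $D_\beta\in\T_\beta$ and $R_\beta(\psi)\neq0$ for some continuous $\psi\perp\T_\beta$, then $b_\beta(\delta)\gtrsim\delta^2$.
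\item If $D_{\beta'}\in\T_{\beta'}$ for all $\beta'$ near $\beta$, then $b_\beta(\delta)=O(\delta^2)$. If also $d=0$, then $b_\beta(\delta)=0$ for small $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi=v^\top S+f$ be of the form \eqref{eq:score} and orthogonal to $\T_\beta$. Define $P_{\varepsilon,\beta'}$ from $p_{\beta'}$ by adding $\varepsilon v$ to the parameter of $g$, multiplying the $t$th factor of $r_{\beta'}$ by $e^{\varepsilon f_t}$, and renormalizing each factor. The map
\[
(\varepsilon,\beta')\mapsto\E_{P_{\varepsilon,\beta'}}\nabla\log p_\beta
\]
vanishes at $(0,\beta)$. At that point its derivative in $\beta'$ is $I(\beta)$, and its derivative in $\varepsilon$ is $\E[\psi\,\nabla\log p_\beta]=0$. By the implicit function theorem it vanishes on a smooth curve $\beta'=\beta+O(\varepsilon^2)$. This gives a smooth path $P_\varepsilon=g_{\gamma_\varepsilon}r_\varepsilon$ with score $\psi$ at zero, such that $\beta(P_\varepsilon)=\beta$ and $P_\varepsilon\in\mathcal P_\beta(C|\varepsilon|)$ for some constant $C$.

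For (i), take $\psi=D_\beta-\Pi_\beta D_\beta$. Then \eqref{eq:dr} gives $\tau(r_\varepsilon)-\tau(r_\beta)=\varepsilon\,\E\psi^2+O(\varepsilon^2)$.

For (ii), first project $\psi$ onto the span of $\T_\beta$, $S$ and $\dot D_\beta$. This preserves both hypotheses and puts $\psi$ in the form \eqref{eq:score}, with $v=\Sigma^{-1}\E[\psi S]$. Since $D_\beta\in\T_\beta$, we have $\E_{P_\varepsilon}D_\beta=0$. Hence \eqref{eq:dr} gives
\[
\tau(r_\varepsilon)-\tau(r_\beta)=\varepsilon^2v^\top\E[f\dot D_\beta]+O(\varepsilon^3)=\varepsilon^2R_\beta(\psi)+O(\varepsilon^3).
\]

For (iii), apply \eqref{eq:dr} with $(\gamma,r)$ taken from the fitted value $\beta(P)$. The first term vanishes by the score equations. The integrand of the second contains two factors of size $O(\delta)$, and one of them is zero if $d=0$.
\end{proof}

\section{Main Result}\label{sec:main}

We now show that a frugal model cannot satisfy the condition in Lemma \ref{lem:bias}(iii). We use two further assumptions.

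\begin{enumerate}[{A}1.]
\addtocounter{enumi}{1}
\item The parameter splits as $\beta=(\theta_{ZX},\beta_Y)$, where $\theta_{ZX}$ contains $\gamma$ and determines $w$. The gradient of $\tau(r_\beta)$ in $\beta_Y$ is nowhere zero.
\item The covariate $L_T$ ranges over a box with non-empty interior in a Euclidean space. For a dense set of $\gamma$ and every history $h$, the function $\ell\mapsto g_T(1\mid h,\ell)$ is not constant on any non-empty open set.
\end{enumerate}

A frugal parameterization $(\theta_{ZX},\theta^*_{Y|X},\phi^*_{YZ|X})$ satisfies A2 with $\beta_Y=(\theta^*_{Y|X},\phi^*_{YZ|X})$, provided that $\tau$ has non-zero gradient in $\theta^*_{Y|X}$. When $d=0$, A3 is a condition on the known function $g_T$.

\subsection{A Conserved Quantity}

A \emph{cell} is a value $i=(h,\ell)$ of $(H_T,L_T)$. For $a\in\{0,1\}$, let $c_{ia}$ be the value of $c(X)$ in cell $i$ when $A_T=a$, and let $G_i$ be the value of $g_1\cdots g_{T-1}$. Put
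\begin{align*}
\pi_{ia}&=g_T(a\mid h,\ell), & \lambda_{ia}&=c_{ia}/(G_i\pi_{ia}),\\
\mu_{ia}&=q(1\mid h,\ell,a)=\expit\eta_{ia}, & \kappa_{ia}&=\log(1+e^{\eta_{ia}}).
\end{align*}
The first two quantities depend only on $\gamma$. Our arguments are based on
\begin{equation}\label{eq:rho}
\rho_i=\log w_T(\ell\mid h)-\sum_{a}\pi_{ia}\kappa_{ia}.
\end{equation}

Let $\cS$ be a finite set of cells, containing $\hist(\cS)$ distinct histories. Regard $\rho=(\rho_i)$ and $\eta=(\eta_{ia})$, for $i\in\cS$, as vector-valued functions of $\beta$. Let $\mathcal C\subseteq\R^{\cS}$ be the space of vectors whose entries depend on a cell only through its history. With $\partial_u$ denoting the derivative in the direction $u\in\R^k$, define
\[
U(\beta)=\{\partial_u\rho(\beta):u\in\R^k\}+\mathcal C,\qquad
U'(\beta)=\{\partial_u\eta(\beta):\partial_u\gamma=0\}.
\]
Then $\dim U\le k+\hist(\cS)$ and $\dim U'\le k$.

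\begin{lem}\label{lem:flow}
Assume A1, and suppose that $D_\beta\in\T_\beta$ for all $\beta$ near $\beta_0$. Then there is a smooth curve $\beta_s$ through $\beta_0$, defined for small $|s|$, along which $\gamma$, $U$ and $U'$ are constant and
\begin{equation}\label{eq:line}
\eta_{ia}(\beta_s)=\eta_{ia}(\beta_0)+s\lambda_{ia}.
\end{equation}
\end{lem}

\begin{proof}
Let $V(\beta)$ be the direction whose score is $D_\beta$. It is smooth near $\beta_0$, as we see by evaluating $V^\top\nabla\log p_\beta=D_\beta$ at $k$ sample points where the score vectors are linearly independent. Reading off the terms of \eqref{eq:D}, we obtain
\[
\partial_V\gamma=0,\qquad
\partial_V\eta_{ia}=\lambda_{ia},\qquad
\partial_V\log w_T(\ell\mid h)=\frac{1}{G_i}\Big\{\sum_ac_{ia}\mu_{ia}-\bar Q_T(h)\Big\}.
\]
Also $\partial_V(\pi_{ia}\kappa_{ia})=\pi_{ia}\mu_{ia}\lambda_{ia}=c_{ia}\mu_{ia}/G_i$. Therefore $\partial_V\rho_i=-\bar Q_T(h)/G_i$, which depends only on the history.

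Let $\Phi_s$ be the local flow of $V$, and put $\beta_s=\Phi_s(\beta_0)$. We have shown that, near $\beta_0$,
\[
\gamma\circ\Phi_s=\gamma,\qquad \eta\circ\Phi_s=\eta+s\lambda(\gamma),\qquad \rho\circ\Phi_s-\rho\in\mathcal C .
\]
Now differentiate these identities at $\beta_0$. The Jacobian of $\Phi_s$ is invertible, so the third gives $U(\beta_s)=U(\beta_0)$. By the first, the Jacobian maps $\{u:\partial_u\gamma=0\}$ onto itself, and the second then gives $U'(\beta_s)=U'(\beta_0)$.
\end{proof}

By \eqref{eq:line}, the log odds in different cells move at different speeds. The next definition makes these speeds as unrelated as possible.

\begin{dfn}
A set of cells $\cS$ is \emph{incommensurate} at $\gamma$ if each cell has $\lambda_{ia}\ne0$ for some $a$, and the family of all non-zero $\lambda_{ia}$ is linearly independent over the rationals.
\end{dfn}

\begin{lem}\label{lem:cells}
Let $\gamma$ belong to the dense set in A3, and let $h$ be a history at which $c$ is non-zero for some value of $A_T$. Any open ball of values of $L_T$ contains arbitrarily large finite sets of points $\ell$ for which the cells $(h,\ell)$ are incommensurate.
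\end{lem}

\begin{proof}
On the ball, $\pi=g_T(1\mid h,\ell)$ takes every value in an interval. Choose the points one at a time. A rational relation that involves the new point has the form $\alpha/\pi+\alpha'/(1-\pi)=\alpha''$ with $(\alpha,\alpha')\neq(0,0)$. There are countably many such equations, and each has at most two solutions, so we can avoid all of them.
\end{proof}

The following lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem:count}
Let $\cS$ be incommensurate, let $\kappa_{ia}(s)$ and $\mu_{ia}(s)$ be computed from \eqref{eq:line}, and let $K$ be a countable subfield of $\R$. The following holds for all but countably many $s$.

Suppose that $K'$ is a field generated over $K$ by $M$ real numbers, and that for each $i\in\cS$
\[
\sum_a\{\alpha_{ia}\kappa_{ia}(s)+\alpha'_{ia}\mu_{ia}(s)\}\in K',
\]
where the coefficients lie in $K'$ and $(\alpha_{ia},\alpha'_{ia})\neq(0,0)$ for some $a$ with $\lambda_{ia}\neq0$. Then $M\ge|\cS|$.
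\end{lem}

\subsection{The Bias of Frugal Models}

\begin{thm}\label{thm:frugal}
For every model satisfying A1--A3, there is an open dense set of parameter values at which $D_\beta\notin\T_\beta$ and $b_\beta(\delta)\gtrsim\delta$.
\end{thm}

\begin{proof}
The set $\{\beta:D_\beta=\Pi_\beta D_\beta\}$ is closed. By Lemma \ref{lem:bias}(i), it is enough to show that its interior is empty. Suppose not, and choose $\beta_0$ in the interior with $\gamma$ in the dense set of A3.

By A2 there is a coordinate direction $u$ of $\beta_Y$ with $\partial_u\tau\ne0$ at $\beta_0$. This direction does not change $w$. So there are a cell $(h,\ell_0)$ and a treatment value $a_0$ at which both $c$ and $\partial_u\eta$ are non-zero. By continuity, the same holds for all $\ell$ in a ball. Lemma \ref{lem:cells} provides an incommensurate set $\cS$ of $2k+2$ such cells, all with history $h$.

Follow the curve of Lemma \ref{lem:flow}, and put $e_{ia}(s)=\partial_u\eta_{ia}(\beta_s)$. For small $|s|$ we have $e_{ia_0}(s)\neq0$ for all $i\in\cS$. Since $u$ changes neither $\gamma$ nor $w$, we have $e(s)\in U'(\beta_0)$ and
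\begin{equation}\label{eq:rel1}
\Big(\sum_a\pi_{ia}\,e_{ia}(s)\,\mu_{ia}(s)\Big)_{i\in\cS}=-\partial_u\rho(\beta_s)\in U(\beta_0).
\end{equation}

Fix bases of $U(\beta_0)$ and $U'(\beta_0)$, and let $K$ be the field generated by their entries and the $\pi_{ia}$. Choose a small $s$ to which Lemma \ref{lem:count} applies. Form $K'$ by adjoining the coordinates of $e(s)$ and of the vector \eqref{eq:rel1} in these bases. There are at most $2k+1$ such coordinates. Each entry of \eqref{eq:rel1} is a relation of the kind in the lemma, so $2k+1\ge|\cS|=2k+2$. This is a contradiction.
\end{proof}

\begin{run}
In Example \ref{run:one}, A3 holds because the treatment probability is strictly monotone in $\ell$ whenever $\gamma_\ell\ne0$. So the answer to our question is no. Any finite-dimensional models for $L$ and for the association that satisfy A1 leave a first-order bias in each of the four risks, at an open dense set of parameter values.
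\end{run}

\begin{rmk}
Under the model, the MLE of $\tau$ has asymptotic variance $\E(\Pi_\beta D_\beta)^2$, whereas the semiparametric bound is $\E D_\beta^2$. On the open dense set of Theorem \ref{thm:frugal}, a frugal MLE therefore has strictly smaller variance than an efficient doubly robust estimator. As in \citet{hausman}, the gain measures exposure to misspecification: it is the square of the first-order bias along the path in Lemma \ref{lem:bias}(i), when that path is scaled to have a score of unit variance.
\end{rmk}

\begin{rmk}\label{rmk:needed}
Both the confounding and the type of outcome matter. Let $T=1$, with $\pi(\ell)=g_1(1\mid\ell)$ known. If $\pi$ is constant, then the model in which $Y$ depends only on $X$ has $D_\beta\in\T_\beta$ everywhere.

Alternatively, let $\pi$ vary, but let the target be the mean under treatment of a Gaussian outcome. Take $Y\mid \ell,X=1\sim N(\theta+\nu/\pi(\ell),1)$ and $w\propto\exp\{\zeta/\pi(\ell)\}$. This model satisfies A2, and its influence function is the score for $\nu$ plus $\nu$ times the score for $\zeta$.
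\end{rmk}

\section{General Likelihoods}\label{sec:all}

If we give up frugality, first-order bias can be removed by the construction of \citet{vdl}.

\begin{prop}\label{prop:two}
Let a model satisfy A1, and let $D_{\beta_0}\notin\T_{\beta_0}$. Near $\beta_0$, it is contained in a model with one more parameter that satisfies A1 and has bias $O(\delta^2)$ at every point. If $d=0$, this bias is zero for small $\delta$.
\end{prop}

\begin{proof}
Represent each factor of $r$ by an unnormalized log density, and let its derivative in $s$ be the corresponding term of $D(\gamma,r)$. This is a smooth differential equation in a Banach space of continuous functions. Its solution $r_{\beta,s}$, started from $r_\beta$, exists and is smooth near $(\beta_0,0)$.

In the model $g_\gamma r_{\beta,s}$, the score for $s$ equals the influence function at every point. The information is non-singular near $(\beta_0,0)$ because $D_{\beta_0}\notin\T_{\beta_0}$. Now apply Lemma \ref{lem:bias}(iii).
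\end{proof}

One might hope to continue by adding parameters that remove the quadratic term. We show that this fails once the last treatment probability has to be estimated.

\begin{enumerate}[{A}1.]
\addtocounter{enumi}{3}
\item The gradient $\nabla_\gamma\, g_T(1\mid h,\ell)$ is nowhere zero.
\end{enumerate}

This holds for any logistic or probit regression with a free intercept.

\begin{thm}\label{thm:all}
For every model satisfying A1, A3 and A4, there is an open dense set of parameter values at which $b_\beta(\delta)\gtrsim\delta^2$.

The conclusion also holds without A3, provided that for a dense set of $\gamma$ there is an incommensurate set of cells with
\begin{equation}\label{eq:size}
|\cS|-\hist(\cS)>k+2d .
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{lem:cells}, it is enough to prove the second statement. Let $\mathcal B$ be the set of $\beta$ such that $D_\beta\in\T_\beta$ and $R_\beta(\psi-\Pi_\beta\psi)=0$ for all continuous $\psi$. This set is closed, and Lemma \ref{lem:bias} gives the required bound outside it. Suppose that its interior is non-empty. Choose $\beta_0$ in the interior, together with an incommensurate set $\cS$ that satisfies \eqref{eq:size}. Let $\beta_s$ be the curve of Lemma \ref{lem:flow}, with $|s|$ small enough that it stays in $\mathcal B$. Write $\nabla$ for the gradient in $\gamma$.

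We first find a useful score. At $\beta=\beta_s$, let $\Lambda$ be the kernel of the linear map
\[
(v,\xi)\mapsto(1-\Pi_\beta)(v^\top S+\xi^\top\dot D_\beta),\qquad (v,\xi)\in\R^d\times\R^d .
\]
The range of this map consists of continuous functions $\psi\perp\T_\beta$. Its adjoint, $\psi\mapsto(\E[\psi S],\E[\psi\dot D_\beta])$, maps that range onto $\Lambda^\perp$. If $(\nabla\pi_{i1},\nabla\pi_{i1})$ belonged to $\Lambda^\perp$, there would therefore be a continuous $\psi\perp\T_\beta$ with
\[
R_\beta(\psi)=\nabla\pi_{i1}^\top\,\Sigma^{-1}\,\nabla\pi_{i1}.
\]
This is positive by A4, contradicting $\beta\in\mathcal B$. So for each cell, the pairs with $v^\top\nabla\pi_{i1}=\xi^\top\nabla\pi_{i1}=0$ form a proper subspace of $\Lambda$. A real vector space is not a finite union of proper subspaces, and $\nabla\pi_{i0}=-\nabla\pi_{i1}$. Hence there is a pair $(v,\xi)\in\Lambda$, depending on $s$, such that
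\begin{equation}\label{eq:active}
(v^\top\nabla\pi_{ia},\,\xi^\top\nabla\pi_{ia})\ne(0,0)\qquad\text{for all }i\in\cS\text{ and }a\in\{0,1\}.
\end{equation}

By the definition of $\Lambda$, the function $v^\top S+\xi^\top\dot D_\beta$ is the score of some direction $u$. From \eqref{eq:D}, we have $\partial_u\gamma=v$ and
\[
\partial_u\eta_{ia}=\xi^\top\nabla\lambda_{ia},\qquad
\partial_u\log w_T(\ell\mid h)=\xi^\top\nabla(1/G_i)\,\Big\{\sum_ac_{ia}\mu_{ia}-\bar Q_T(h)\Big\}.
\]
Differentiating $\pi_{ia}\lambda_{ia}=c_{ia}/G_i$ gives $c_{ia}\nabla(1/G_i)-\pi_{ia}\nabla\lambda_{ia}=\lambda_{ia}\nabla\pi_{ia}$. Substitute these expressions into the derivative of \eqref{eq:rho}, and discard the term in $\bar Q_T$, which lies in $\mathcal C$. We obtain
\begin{equation}\label{eq:rel2}
\Big(\sum_a\big\{\lambda_{ia}(\xi^\top\nabla\pi_{ia})\,\mu_{ia}(s)-(v^\top\nabla\pi_{ia})\,\kappa_{ia}(s)\big\}\Big)_{i\in\cS}\in U(\beta_s)=U(\beta_0).
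\end{equation}

Let $K$ be generated by the $\lambda_{ia}$, the entries of the $\nabla\pi_{ia}$ and the entries of a basis of $U(\beta_0)$. None of these depends on $s$. Choose $s$ to which Lemma \ref{lem:count} applies. Form $K'$ by adjoining the entries of $v$ and $\xi$, and the coordinates of \eqref{eq:rel2} in the basis. By \eqref{eq:active}, each entry of \eqref{eq:rel2} is a relation of the required kind. Hence $|\cS|\le2d+k+\hist(\cS)$, which contradicts \eqref{eq:size}.
\end{proof}

\begin{exm}\label{exm:binary}
Let every $L_t$ be binary, and let $\logit g_t(1\mid h_t,\ell_t)=\gamma_{t0}+\gamma_{t1}\ell_t$, so that $d=2T$. Let $\tau$ be the risk under treatment at every time. Take $\cS$ to be the $2^T$ cells in which all earlier treatments were given, so that $\hist(\cS)=2^{T-1}$.

The non-zero $\lambda_{ia}$ are the products $\prod_t(1+e^{-\gamma_{t0}-\gamma_{t1}\ell_t})$. These are distinct monomials in $2T$ numbers that vary freely over $(1,\infty)$. They are rationally independent whenever those numbers are algebraically independent, which is true for a dense set of $\gamma$. Hence a model satisfying A1 that has bias $o(\delta^2)$ on an open set must have
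\[
k\ge2^{T-1}-4T .
\]
Inverse probability weighting has no asymptotic bias here, and estimates $2T+1$ quantities.
\end{exm}

\begin{rmk}
It is common to avoid modelling the baseline covariates. If $T\ge2$, even knowing their distribution does not help. When $w_1$ is fixed, both in the model and in $\mathcal P_\beta(\delta)$, delete the term $t=1$ from \eqref{eq:D} and from the definition of $\F$. Identity \eqref{eq:dr} still holds, because the deleted term has mean zero. The proofs of both theorems are then unchanged.
\end{rmk}

The bounds have a direct consequence for interval estimates. Let $\hat\tau_n$ be the MLE from $n$ observations, computed over the ball of Section \ref{sec:bias}.

\begin{cor}
Let $\beta$ lie in the open dense set of Theorem \ref{thm:all}, and let $\delta_n\to0$ with $n^{1/4}\delta_n\to\infty$. There are $P_n\in\mathcal P_\beta(\delta_n)$ under which any interval that contains $\hat\tau_n$ and has length $O_p(n^{-1/2})$ has coverage tending to zero. In the setting of Theorem \ref{thm:frugal}, it suffices that $\delta_n\to0$ and $n^{1/2}\delta_n\to\infty$.
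\end{cor}

\begin{proof}
Choose $P_n$ with bias at least $b_\beta(\delta_n)/2$, so that $\sqrt n$ times the bias diverges. The derivatives of the log-likelihood are uniformly bounded. Its sample average therefore has gradient $O_p(n^{-1/2})$ at $\beta(P_n)$, and is uniformly strongly concave on the ball with probability tending to one. Thus $\hat\tau_n=\tau(r_{\beta(P_n)})+O_p(n^{-1/2})$.
\end{proof}

In particular, sandwich standard errors do not restore coverage.

\section{A Correctly Specified Past}\label{sec:past}

Now suppose that the past has a model $g_\gamma w_\zeta$, where $\gamma$ and $\zeta$ are disjoint blocks of $\beta$, and that this model is correct. Let $b^\circ_\beta(\delta)$ be the worst-case bias over those members of $\mathcal P_\beta(\delta)$ whose covariate factor is $w_{\zeta'}$ with $\|\zeta'-\zeta\|\le\delta$.

Write $\lambda_\gamma=c\,W_T$ and $\eta_\beta=\logit q_\beta(1\mid\cdot)$, regarded as functions of $(z,x)$. Integrals in this section include a sum over $x$. For $m\ge0$, define
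\[
J_m(\gamma)=\spn\{\partial^\alpha_\gamma\lambda_\gamma:|\alpha|\le m\},\qquad N_m(\gamma)=\dim J_m(\gamma).
\]

\begin{thm}\label{thm:jets}
\begin{enumerate}[(i)]
\item For every such model satisfying A1, there is an open dense set of $\beta$ at which $b^\circ_\beta(\delta)\gtrsim\delta^{m+1}$ whenever $k<N_m(\gamma)$.
\item Suppose that the model for the past satisfies A1, and that $N_m$ is constant near $\gamma_0$. For $\gamma$ near $\gamma_0$, there is a model satisfying A1 and A2, with $k=N_m+d+\dim\zeta$, such that $b_\beta^\circ(\delta)=O(\delta^{m+2})$ at every point.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The rank of the derivative of $\beta\mapsto\eta_\beta$ is locally constant on an open dense set. Let $\beta_0$ lie in this set. By the constant rank theorem there are local coordinates $(\chi,\omega)$ in which $\eta$ depends only on $\chi$, and the entries of $\nabla_\chi\eta$ are linearly independent.

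Consider the densities $P=g_{\gamma'}w_{\zeta_0}q_{\chi'}$, and let $\sigma=\nabla_\chi\log q_\chi$. The scores of the past are orthogonal to $\sigma$. Differentiating the score equations therefore shows that, at $(\gamma_0,\chi_0)$, the $\chi$-component of $\beta(P)$ has derivative
\[
\{I(\beta_0)^{-1}\}_{\chi\chi}\;\E\sigma\sigma^\top
\]
in $\chi'$. This is a product of positive definite matrices, so it is invertible. We can thus choose $\chi'$ smoothly in $\gamma'$ so that the fitted value of $\chi$ is exactly $\chi_0$. Call the resulting density $P_{\gamma'}$.

Since $N_m>k$, there is a non-zero $f\in J_m(\gamma_0)$ with $\int f\,\nabla_\chi\eta_{\chi_0}=0$. As $\int f^2>0$, the Taylor polynomial of degree $m$ of $\gamma'\mapsto\int f\lambda_{\gamma'}$ at $\gamma_0$ is not zero. So there is a direction $v$ such that $|\int f\lambda_{\gamma'}|\gtrsim\varepsilon^m$ for $\gamma'=\gamma_0+\varepsilon v$.

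Compare $P_{\gamma'}$ with $P_{\gamma'}+\varepsilon(2y-1)f(z,x)$. For small $\varepsilon$ both are densities in $\mathcal P_{\beta_0}(C\varepsilon)$, and they have the same past. At $\beta(P_{\gamma'})$ their expected scores differ by $\varepsilon\int f\,\nabla_\beta\eta=0$, so they have the same fitted value. Their values of $\tau$ differ by $\varepsilon\int f\lambda_{\gamma'}$. Hence one of them has bias at least a constant multiple of $\varepsilon^{m+1}$.

(ii) Choose derivatives $B_1(\gamma)=\lambda_\gamma,B_2(\gamma),\ldots,B_{N_m}(\gamma)$ that form a basis of $J_m(\gamma)$ near $\gamma_0$. For any continuous offset $\eta^0$, set
\[
\eta_\beta=\eta^0+\sum_j\nu_jB_j(\gamma),\qquad\beta=(\gamma,\zeta,\nu).
\]
A vanishing combination of scores must have zero coefficients for $(\gamma,\zeta)$, because the model for the past is regular. It then has zero coefficients for $\nu$, because the $B_j$ are independent. So A1 holds. A2 holds because $\partial\tau/\partial\nu_1=\int w\,c^2\,W_T\,\mu(1-\mu)>0$, where $\mu=\expit\eta_\beta$.

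Let $P$ have past $g_{\gamma'}w_{\zeta'}$ and outcome regression $\mu'$, and use hats for quantities evaluated at $\beta(P)$. The score equation for $\zeta$ involves only $w_\zeta$, and its unique local solution is $\hat\zeta=\zeta'$. The equations for $\nu$ say that
\[
\int g_{\gamma'}w_{\zeta'}\,(\mu'-\hat\mu)\,B=0\qquad\text{for all }B\in J_m(\hat\gamma).
\]
Up to sign, the bias is the same integral with $B$ replaced by $\lambda_{\gamma'}$. By Taylor's theorem, $\lambda_{\gamma'}$ is within $O(\delta^{m+1})$ of an element of $J_m(\hat\gamma)$. Since $\mu'-\hat\mu=O(\delta)$ uniformly, the bias is $O(\delta^{m+2})$.
\end{proof}

So wherever $N_m$ is locally constant, the least number of parameters that gives bias $O(\delta^{m+2})$ on an open set lies between $N_m$ and $N_m+d+\dim\zeta$.

\begin{exm}
Let $T=1$, let the treatment follow a logistic regression on $d-1$ continuous covariates with non-zero slope, and let $\tau=P(Y=1\mid\Do(1))$. On the treated, $\lambda_\gamma=1+e^{-\gamma^\top(1,z)}$. For $m\ge1$, the space $J_m$ is spanned by the constants and by this exponential times polynomials of degree at most $m$. Hence
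\[
N_m=\binom{d-1+m}{m}+1 .
\]
With ten covariates, orders $\delta^3$, $\delta^4$ and $\delta^5$ are attained with 12, 67 and 287 outcome coefficients. By Theorem \ref{thm:frugal}, each of these models has bias of order $\delta$ on an open dense set as soon as the covariate model is allowed to be wrong.
\end{exm}

\section{Discussion and Conclusion}\label{sec:disc}

Separating the past from the causal effect is what makes the frugal parameterization convenient for specifying and simulating models. With a binary outcome and a continuous confounder, the same separation rules out first-order robustness of the MLE. Other likelihoods gain one order, and when the treatment probabilities are estimated they gain no more. This supports the advice of \citet{ed} to check the MLE against a doubly robust estimator, since no finite-dimensional refinement of the likelihood gives the same protection in our setting.

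The results have several limits. They concern the order of the bias, and the constant may be small in a rich model. They allow exceptional parameter values, so a likelihood might behave better on a lower-dimensional null hypothesis. If the marginal structural model is not saturated, the distributions used in the lower bounds need not satisfy it. Assumption A1 excludes unbounded log densities, such as those given by a Gaussian copula with a continuous covariate. Finally, sieve likelihoods, non-parametric priors and two-stage procedures are not finite-dimensional joint likelihoods, and the bounds do not apply to them.

Remark \ref{rmk:needed} shows that the mean of a Gaussian outcome escapes the first barrier when there is a single treatment. It would be interesting to know which other outcome distributions do so, and whether the exception survives time-varying confounding.

\appendix

\section{Proof of Lemma \ref{lem:count}}\label{app}

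Let $j=1,\ldots,J$ index the pairs $(i,a)$ with $\lambda_{ia}\ne0$. Thus
\[
\kappa_j(s)=\log(1+e^{\eta_j+\lambda_js}),\qquad\mu_j(s)=\expit(\eta_j+\lambda_js),
\]
where the $\eta_j$ are real and the $\lambda_j$ are rationally independent. We first show that these $2J$ functions are algebraically independent. This is an instance of the Kolchin--Ostrowski theorem \citep{kolchin}, but a direct proof is short.

Suppose that $F(\kappa(s),\mu(s))=0$ for all real $s$, where $F$ is a polynomial. The complex zeros of $1+e^{\eta_j+\lambda_js}$ are simple, and their imaginary parts are the odd multiples of $\pi/\lambda_j$. Since the ratios of the $\lambda_j$ are irrational, different indices have no zero in common. The set of all these zeros is closed and discrete.

Fix a real $s$ and integers $n_1,\ldots,n_J$. Continue the identity analytically along a loop from $s$ that winds $n_j$ times round one zero for each $j$, and has winding number zero about all the others. This leaves each $\mu_j$ unchanged, and adds $2\pi\sqrt{-1}\,n_j$ to $\kappa_j$. So the polynomial $F(\cdot,\mu(s))$ vanishes on a product of $J$ infinite sets, and must be zero. Hence each coefficient of $F$, viewed as a polynomial in $\kappa$, gives a polynomial relation among the functions $\mu_j$.

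Each $\mu_j$ is an invertible M\"obius function of $e^{\lambda_js}$. Distinct monomials in the $e^{\lambda_js}$ are exponentials with distinct rates, and so are linearly independent. The $\mu_j$ therefore satisfy no non-trivial polynomial relation, and $F=0$.

Now enlarge $K$, and hence $K'$, by adjoining the constants $\kappa_{ia}$ and $\mu_{ia}$ for the pairs with $\lambda_{ia}=0$. The field $K$ remains countable. For each non-zero polynomial $F$ over $K$, the function $F(\kappa(s),\mu(s))$ is real analytic and not identically zero, so it has countably many zeros. Hence, for all but countably many $s$, the $2J$ numbers $\kappa_j(s),\mu_j(s)$ are algebraically independent over $K$.

Take such an $s$, and let $K'$ be as in the lemma. The relation for cell $i$ can be solved for one of that cell's numbers, in terms of its other numbers and elements of $K'$. Different cells involve disjoint sets of these numbers. Therefore $K'(\kappa(s),\mu(s))$ is generated over $K$ by at most $M+2J-|\cS|$ elements. Its transcendence degree over $K$ is at least $2J$, and so $M\ge|\cS|$. \qed

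\end{document}
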